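\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sat}{sat}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{AnchorCom: The Upload Complexity of Split Fine-tuning with Cached Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split fine-tuning lets an edge device adapt a large model by sending cut-layer activations to a server. When these activations change slowly, the server can cache them and most uploads can be skipped. Existing analyses bound the damage done by stale activations, but leave open how many uploads are necessary. We determine this number. Consider a nonconvex objective with $n$ samples and initial gap $\Delta$, whose sample gradients are, in mean square, $L$-Lipschitz in the server parameters and $\Lambda$-Lipschitz in the client parameters, where $\Lambda\le L$. Finding an $\eps$-stationary point takes
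\[
\widetilde\Theta\bigl(n+\min\{\sqrt{n\Lambda L},\,n\Lambda\}\,\Delta/\eps^2\bigr)
\]
uploads. The upper bound is attained by AnchorCom, which refreshes the cache rarely and corrects its bias by sampling. The lower bound is dimension-free and covers every randomized adaptive reuse protocol, with an unlimited cache, a free downlink and any finite budget of server computation. The two bounds differ by a polylogarithm of $\min\{n,L/\Lambda\}$, independently of $\eps$. We also prove that the cache must be large. If it holds at most half of the samples, the complexity is $\Theta(n+\sqrt n L\Delta/\eps^2)$, the same as without reuse, even when the activations never change.
\end{abstract}

\section{Introduction}
Data owners who cannot share their text often cannot fine-tune a large language model on their own hardware either. Split federated learning~\cite{splitfed} keeps the first layers on the device and runs the rest on a server. Its price is uplink traffic, since every use of a sample requires a high-dimensional activation to cross the cut.

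Li \textit{et al.}~\cite{splitcom} observed that, under low-rank adaptation~\cite{lora}, the activation of a sample barely changes between epochs. Their system, SplitCom, caches one activation per sample on the server and replaces it only when a similarity test fails. In several of their experiments, little more than one upload per sample suffices for the whole run.

However, the limits of this idea have not been established. The convergence theorem of~\cite{splitcom} bounds the effect of the reuse error and does not count uploads, and the refresh threshold is tuned by heuristic controllers. Three questions remain. How much communication does slow drift save? Could a better controller save much more? Is the server cache, which reaches tens of gigabytes in~\cite{splitcom}, really needed?

We answer these questions in an oracle model that charges only for uploads. Let $\Lambda$ measure how strongly the client adapter affects the sample gradients, and let $L\ge\Lambda$ be the corresponding constant for the server adapter. Our contributions are as follows.
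\begin{itemize}
\item We design AnchorCom, which uses $O(n+\min\{\sqrt{n\Lambda L},n\Lambda\}\Delta/\eps^2)$ uploads and needs no client-side activation cache. Its second term improves on the optimal rate without reuse by a factor of at least $\sqrt{L/\Lambda}$.
\item We prove that no reuse protocol does better, up to a factor $\log^5(2+\min\{n,L/\Lambda\})$. This is the main result.
\item We show that a cache with at most $n/2$ entries saves no more than a constant factor in the worst case, however slow the drift.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:design} gives the model and the algorithm, and Sec.~\ref{sec:analysis} gives the matching bounds. Sec.~\ref{sec:small} treats limited caches, and Sec.~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}
\textbf{Temporal compression and stale information.} AQ-SGD~\cite{aqsgd} quantizes the change in each sample's activation, and SplitLite~\cite{splitlite} applies low-rank compression to residuals. Clapping~\cite{clapping} avoids per-sample storage by repeating samples. These methods shrink messages. SplitCom~\cite{splitcom} and CELU-VFL~\cite{celu} skip messages by computing on cached values, as LAG~\cite{lag} does for gradients. These works give guarantees for particular algorithms. We know of no earlier lower bound for activation reuse that captures the effect of slow drift.

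\textbf{Variance reduction.} SPIDER~\cite{spider} and PAGE~\cite{page} use $O(n+\sqrt nL\Delta/\eps^2)$ sample gradients. Peng \textit{et al.}~\cite{peng} proved this optimal for randomized algorithms, even for individually smooth losses. Those bounds charge for every gradient, whereas a cached activation yields arbitrarily many gradients for free. AnchorCom combines the SPIDER recursion with the use of old activations as control variates, an idea from graph network training~\cite{vrgcn}. Separate accounting for cheap and expensive parts of a problem has been studied in convex optimization~\cite{arbcd,separation}.

\textbf{Lower bounds and sample reuse.} We borrow chains of hidden random directions from~\cite{carmon,arjevani}, and the direct-sum scaling from~\cite{spider}. A fixed chain is not enough here, because a small subsample can be reused along all of it. We need samples to wear out even when their losses are known entirely, as in the global oracle model of~\cite{foster}. The mechanism comes from interactive fingerprinting~\cite{hardt,steinke}; fingerprinting is also discussed in connection with private stationary points in~\cite{arora}. To realize it by a smooth loss, we use a two-out-of-three redundancy in the spirit of von Neumann~\cite{neumann}.

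\section{Design of AnchorCom}\label{sec:design}
\subsection{Overview}
Let $u$ and $v$ be the client and server adapters. Sample $j$ has activation $a_j(u)$ and server-side loss $\mathcal L_j(a,v)$, both differentiable. The objective is
\[
F(u,v)=\frac1n\sum_{j=1}^n f_j(u,v),\qquad f_j(u,v)=\mathcal L_j(a_j(u),v).
\]
The goal is an \emph{$\eps$-stationary point}, that is, a point with $\|\nabla F(u,v)\|\le\eps$.

A \emph{reuse protocol} is a randomized adaptive procedure that knows the maps $a_j$ and accesses the losses through two operations.
\begin{itemize}
\item \textbf{Upload.} Choose any $j$ and $u$, and put the entry $(j,a_j(u))$ in the server cache. This costs one unit. The cache holds at most $M$ entries, and eviction is free.
\item \textbf{Evaluate.} Choose a cached entry $(j,a)$ and any $v$, and receive the value and both partial gradients of $\mathcal L_j$ at $(a,v)$. This is free. By the chain rule it gives $\nabla f_j(u,v)$ for the $u$ that produced the entry.
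\end{itemize}
The protocol may remember all answers. Its number of evaluations must be bounded by some finite $Q$ that does not depend on the dimensions, but $Q$ may be arbitrarily large.

Downlink and adapter traffic are free, so the assignment of samples to clients is immaterial. The model contains SplitCom's reuse rule with any similarity measure, any sketch, and any controller driven by the observed activations, losses and gradients. It treats activations as opaque: the server runs a sample only on an activation uploaded for that sample.

\subsection{Corrected Activation Reuse}
AnchorCom caches all $n$ activations at a common \emph{anchor} $\bar u$. The error of reusing sample $j$ is
\[
\delta_j(u,v)=\nabla f_j(u,v)-\nabla f_j(\bar u,v).
\]
Uncorrected reuse keeps these errors of order $\eps$. AnchorCom lets them grow to order $A\eps$ and estimates their mean, at an amortized cost of $O(A)$ uploads per step. Refreshes then cost $O(n\Lambda/(AL))$ per step, and the two costs balance at $A=\sqrt{n\Lambda/L}$.

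\subsection{The Workflow of AnchorCom}
With the constants $L,\Lambda,\Delta$ defined in Sec.~\ref{sec:analysis}, set
\[
\eps'=\eps/30,\quad \tau=\eps'/L,\quad T=\lceil L\Delta/\eps'^2\rceil,\quad A=\lceil\sqrt{n\Lambda/L}\,\rceil,\quad \Pi=A\lceil L/\Lambda\rceil .
\]
If $\Lambda=0$, the cache is filled at $t=0$ and never refreshed. Algorithm~\ref{alg} needs $n$ cache entries for the anchor and one for transient uploads. All sampled indices are independent and uniform in $[n]$.

\begin{algorithm}[h]
\caption{AnchorCom}\label{alg}
\begin{algorithmic}[1]
\State Write $\omega_t=(u_t,v_t)$ and set $\omega_0=0$.
\For{$t=0,\dots,T-1$}
\If{$\Pi$ divides $t$} set $\bar u=u_t$, refresh all $n$ entries, and set $c_t=0$.
\ElsIf{$n\Lambda\le L$} set $c_t=0$.
\ElsIf{$A$ divides $t$} let $c_t$ be the mean of $\delta_j(\omega_t)$ over $A^2$ sampled indices.
\Else{} let $c_t$ be $c_{t-1}$ plus the mean of $\delta_j(\omega_t)-\delta_j(\omega_{t-1})$ over $A$ sampled indices.
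\EndIf
\State Set $\hat g_t=c_t+\frac1n\sum_j\nabla f_j(\bar u,v_t)$ and $\omega_{t+1}=\omega_t-\tau\hat g_t/\|\hat g_t\|$, with $0/0=0$.
\EndFor
\State \Return a uniformly random one of $\omega_0,\dots,\omega_{T-1}$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\begin{assumption}[Gap and server-side smoothness]\label{as1}
$F(0)-\inf F\le\Delta$, and for all $u,v,v'$,
\[
\frac1n\sum_j\|\nabla f_j(u,v)-\nabla f_j(u,v')\|^2\le L^2\|v-v'\|^2 .
\]
\end{assumption}

\begin{assumption}[Slow drift]\label{as2}
For some $\Lambda\in[0,L]$ and all $u,u',v$,
\[
\frac1n\sum_j\|\nabla f_j(u,v)-\nabla f_j(u',v)\|^2\le \Lambda^2\|u-u'\|^2 .
\]
\end{assumption}

For example, let $\nabla_v\mathcal L_j$ and $\nabla_a\mathcal L_j$ be $L_a$- and $H_a$-Lipschitz in the activation, as in~\cite[Assumption~3]{splitcom}. If $a_j$ is $C_1$-Lipschitz with a $C_2$-Lipschitz Jacobian and $\|\nabla_a\mathcal L_j\|\le C_3$, the chain rule bounds the drift constant by $L_aC_1+H_aC_1^2+C_2C_3$.

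Let $U_M$ be the least worst-case number of uploads of a reuse protocol with cache capacity $M$ that, on every instance of any dimension satisfying both assumptions, returns an $\eps$-stationary point with probability at least $2/3$.

\begin{lemma}[Gradient error]\label{lem:error}
In Algorithm~\ref{alg}, $\E\|\hat g_t-\nabla F(\omega_t)\|\le4\eps'$ for every $t$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The lower bound has two parts. The first is a server-side problem that cannot be solved from a small subsample, even with complete knowledge of the sampled losses. For an integer $H$, put
\[
\kappa=H^22^H,\qquad m=\lfloor 2^H/(5H)\rfloor .
\]

\begin{lemma}[Reused samples wear out]\label{lem:wear}
There is an absolute constant $H_0$ such that, for all $H\ge H_0$ and $\zeta>0$, there are a fixed function $R$ and random functions $G_1,\dots,G_\kappa$ on a Euclidean space with the following properties.
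\begin{enumerate}
\item The $G_j$ are i.i.d.\ given a hidden parameter. They are $O(H^2)$-Lipschitz, and $0\le G_j\le O(H^2\kappa)$.
\item $R\ge R(0)=0$, and $R$ and all $G_j$ are $\frac1{200}$-smooth.
\item If $x$ is any function of $G_1,\dots,G_m$ and of independent randomness, then
$\Pr\bigl[\|\nabla R(x)-\frac1\kappa\sum_{j\le\kappa}\nabla G_j(x)\|\le3\bigr]\le\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:wear}.\end{proof}

The second part chains $K$ such problems. Each one is visible only through activations uploaded after the previous one has been solved. The client switches it on over a long distance, which keeps the drift small.

\begin{lemma}[Repeated refreshes are necessary]\label{lem:chain}
For all $H\ge H_0$, integers $K,Q\ge1$ and $\zeta>0$, there is a random instance with $\kappa$ samples, $L=O(1)$, $\Lambda=O(1/\kappa)$ and $\Delta=O(KH^2\kappa)$ with the following property. Every reuse protocol with at most $Km$ uploads and $Q$ evaluations returns a $\frac1{100}$-stationary point with probability at most $\zeta$.
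\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $L\Delta\ge2\eps^2$ and $n+1\le M\le\infty$, and put $U^*=\min\{\sqrt{n\Lambda L},\,n\Lambda\}\,\Delta/\eps^2$. Then
\[
\Omega\Bigl(n+\frac{U^*}{\log^5(2+\min\{n,L/\Lambda\})}\Bigr)\ \le\ U_M\ \le\ O(n+U^*),
\]
and AnchorCom attains the upper bound.
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:lower}.\end{proof}

\textbf{Insights.} There are two regimes. If $\Lambda\le L/n$, uncorrected reuse is optimal up to logarithms, and the server-side constant $L$ drops out of the rate. This justifies the design principle of SplitCom when drift is very slow. If $\Lambda>L/n$, it pays to loosen the refresh threshold by the factor $\sqrt{n\Lambda/L}$ and correct the resulting bias. The cost is then governed by the geometric mean $\sqrt{\Lambda L}$. In particular, one cannot simply replace $L$ by $\Lambda$ in the SPIDER rate, although all server computation is free. In both regimes a fixed schedule suffices, so feedback control can gain at most logarithmic factors in the worst case.

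\section{Extension to Limited Caches}\label{sec:small}
Theorem~\ref{thm:main} shows that more than $n+1$ cache entries bring at most a logarithmic gain. Halving the cache, in contrast, removes the entire benefit of slow drift.

\begin{theorem}[Half a cache gives no gain]\label{thm:small}
Let $L\Delta\ge2\eps^2$ and $1\le M\le n/2$. For every $\Lambda\in[0,L]$,
\[
U_M=\Theta\bigl(n+\sqrt n\,L\Delta/\eps^2\bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:small}.\end{proof}

For frozen activations the separation is unbounded. A full cache needs $n$ uploads at every accuracy, while half a cache needs a number that grows as $\eps^{-2}$.

\section{Conclusion}\label{sec:conclusion}
We have determined the worst-case upload complexity of activation reuse for all drift levels, up to a factor that is polylogarithmic in $\min\{n,L/\Lambda\}$ and independent of the accuracy. We have also shown that the savings require a cache comparable in size to the dataset.

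The results have limits. They count whole activations, so they do not constrain quantization or server-side prediction of activations. The hard instances have very large dimension, and the lower bounds are for the mean-square assumptions stated above. We have not removed the logarithmic gap, determined the transition between $M=n/2$ and $M=n+1$, or tested AnchorCom experimentally.

\appendices

\section{Proof of Lemma~\ref{lem:error} and the Upper Bound}\label{app:upper}
Put $e_t=\hat g_t-\nabla F(\omega_t)=c_t-\frac1n\sum_j\delta_j(\omega_t)$. Since $\|u_t-\bar u\|\le(\Pi-1)\tau$, the root mean square of $\|\delta_j(\omega_t)\|$ over $j$ is at most $\Lambda(\Pi-1)\tau$. It is zero if $\Lambda=0$.

If $0<n\Lambda\le L$, then $A=1$, this bound is at most $\eps'$, and $\|e_t\|\le\eps'$.

If $n\Lambda>L$, the bound is at most $2A\eps'$, so $\E\|e_t\|^2\le4\eps'^2$ whenever $A$ divides $t$. At other steps the anchor is unchanged, and $\delta_j(\omega_t)-\delta_j(\omega_{t-1})$ has root mean square at most $(2L+\Lambda)\tau\le3\eps'$. Hence $e_t-e_{t-1}$ has conditional mean zero and second moment at most $9\eps'^2/A$. Thus $\E\|e_t\|^2\le13\eps'^2$, which proves the lemma.

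Since $F$ is $2L$-smooth,
\[
F(\omega_{t+1})\le F(\omega_t)-\tau\|\nabla F(\omega_t)\|+2\tau\|e_t\|+L\tau^2 .
\]
Summing over $t$, the expected gradient norm at the output is at most $\Delta/(\tau T)+8\eps'+\eps'\le\eps/3$. Markov's inequality gives success probability at least $2/3$.

Refreshes cost at most $n+nT/\Pi$ uploads. If $n\Lambda\le L$, this is at most $n+n\Lambda T/L$, and there are no other uploads. Otherwise it is at most $n+T\sqrt{n\Lambda/L}$, and corrections add at most $3AT\le6T\sqrt{n\Lambda/L}$. Both totals are $O(n+U^*)$.\qed

\section{Proof of Lemma~\ref{lem:wear}}\label{app:wear}
We build a layered circuit whose registers hold weights on \emph{records}. Each sample judges records through its own noisy scores. We show that $m$ samples cannot produce a good record at the last level, and that an unfinished circuit has a direction of progress shared by all unseen samples.

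We choose a small absolute constant $\eta\in(0,1)$, then $H_0$, and finally a large integer $D$. The symbol $o(1)$ refers to $D\to\infty$ with $H$ fixed, uniformly in the rule that produces $x$. Put
\[
N=2^{H+1}-1,\qquad\beta=8H,\qquad\sigma=\eta/\beta,\qquad\Xi=N(2N+2).
\]

\subsection{Gates, records and scores}
A \emph{gate} at level $\ell\in\{0,\dots,N\}$ is a string $I\in[D]^{3^\ell}$. For $\ell\ge1$ its three thirds $I_1,I_2,I_3$ are its \emph{inputs}. A gate is \emph{proper} if its entries are distinct. We write $\avg_I$ for the uniform average over the gates of a level. All but an $o(1)$ fraction of gates are proper, and two random gates share an entry with probability at most $9^N/D$. This gives the following fact.

\smallskip\noindent\textbf{Averaging fact.} If bounded random variables $X_I,X_{I'}$ are independent whenever $I,I'$ share no entry, then $\avg_IX_I$ has variance $o(1)$.\smallskip

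A level-$0$ gate has one record. A \emph{record} of a gate $I$ at level $\ell\ge1$ is a tuple
\[
h=(I,a,b,h',h'',e),
\]
where $1\le a<b\le3$, $h'$ is a record of $I_a$, $h''$ is a record of $I_b$, and $e\in[D]$. Its \emph{sub-records} are $h'$, $h''$ and, recursively, their sub-records. There are at most $2^{N+1}$ of them. They are distinct if $I$ is proper, in which case we call $h$ proper.

Divide the levels $1,\dots,N$ into consecutive \emph{stages} of $8H+1$ levels. For large $H$ there are at least $m+1$ complete stages. Records at the first level of a stage are \emph{probes}. For each probe $q$, draw independent standard Gaussians $p(q),\xi_1(q),\dots,\xi_\kappa(q)$, and put
\[
t_j(q)=p(q)+\sigma\xi_j(q),\qquad t_*(q)=p(q).
\]
The array $p$ is the hidden parameter. The index $*$ is a noiseless reference used only in the analysis. For $j\in[\kappa]\cup\{*\}$ define the score
\[
r_j(h)=\begin{cases}0&\text{at level }0,\\ t_j(h)-12&\text{if $h$ is a probe},\\ (r_j(h')+r_j(h''))/\sqrt2-(8e/D-4)&\text{otherwise.}\end{cases}
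\]
Let $B_j(h)$ be the maximum of $|r_j|$ over the sub-records of $h$, or $0$ if there are none. For $h$ at level $\ell$, define its violation and weight by
\[
V_j(h)=\min\bigl\{2,\ \max\{0,\ |r_j(h)|-1,\ B_j(h)/N-2\ell\}\bigr\},\qquad W_j(h)=\exp(-\beta V_j(h)).
\]

\begin{claim}[Agreement]\label{c:agree}
For proper $h$, $\E[(W_j(h)-W_*(h))^2\mid p]\le O(\eta^2)\,W_*(h)^2$.
\end{claim}
\begin{proof}
At $h$ and at each sub-record above level $0$, the difference $r_j-r_*$ has law $\mathcal N(0,\sigma^2)$. Hence $|V_j(h)-V_*(h)|\le\sigma Z$, where $Z=|Z_0|+\max_i|Z_i|/N$ and the maximum is over at most $2^{N+1}$ standard Gaussians. By Jensen's inequality,
$\E\exp(4\max_i|Z_i|/N)\le(2^{N+2}\exp(8))^{1/N}=O(1)$.
So $\E\exp(2Z)=O(1)$ by Cauchy--Schwarz. Finally, $|W_j/W_*-1|\le\exp(\eta Z)-1\le\eta\exp(Z)$.
\end{proof}

\begin{claim}[Continuation]\label{c:cont}
There is an absolute $c_0>0$ such that, with probability $1-o(1)$, the following holds for all $(I,a,b,h',h'')$. If $V_*(h'),V_*(h'')\le1$, then at least $c_0D$ choices of $e$ give $V_*(h)=0$.
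\end{claim}
\begin{proof}
The hypothesis gives $|r_*(h')|,|r_*(h'')|\le2$ and $B_*(h)\le\max\{2,N(2\ell-1)\}\le2\ell N$. So it suffices to have $|r_*(h)|\le1$. If $h$ is not a probe, then $|r_*(h')+r_*(h'')|/\sqrt2<3$, and at least $D/4-1$ choices work. If $h$ is a probe, the $D$ events $|p(h)-12|\le1$ are independent and have a fixed positive probability. Apply Hoeffding's inequality and a union bound over the tuples, whose number is polynomial in $D$.
\end{proof}

\subsection{Every stage uses up a sample}
Call sample $j$ \emph{alive} at $h$ if $B_j(h)\le\Xi$. Otherwise $V_j(h)=2$. Let $\mathcal O$ consist of the values $t_j(q)$ for which $j\le m$ and $j$ is alive at the probe $q$. Induction on the level shows that $\mathcal O$ determines where each $j\le m$ is alive, and its scores there. Hence $\mathcal O$ determines $W_1,\dots,W_m$.

Let $\mathcal S(q)$ be the set of $j\le m$ alive at $q$. It is determined by the part of $\mathcal O$ at lower levels. Revealing $\mathcal O$ level by level therefore shows that, given $\mathcal O$, the $p(q)$ are independent Gaussians with variances at most $1$ and means
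\begin{equation}\label{eq:post}
\hat p(q)=\frac{\sum_{j\in\mathcal S(q)}t_j(q)}{|\mathcal S(q)|+\sigma^2}.
\end{equation}

\begin{claim}[Fingerprinting]\label{c:finger}
Every proper level-$N$ record $h$ satisfies $\E[W_*(h)^2\mid\mathcal O]\le2\exp(-32H)$.
\end{claim}
\begin{proof}
We show that some $g$ among $h$ and its sub-records has $|\E[r_*(g)\mid\mathcal O]|>2\Xi$. This suffices. Indeed, $r_*(g)$ is conditionally Gaussian with variance at most $1$, so $|r_*(g)|>\Xi$ except with probability $\exp(-\Xi^2/2)$. In that case $V_*(h)=2$ and $W_*(h)^2=\exp(-32H)$.

Suppose that there is no such $g$. For $g$ among $h$ and its sub-records, let $\mathcal S^+(g)$ be the set of $j\le m$ with $\max\{B_j(g),|r_j(g)|\}\le\Xi$. We prove by induction that $|\mathcal S^+(g)|\le m-k$ whenever $g$ is at level $k(8H+1)$. This is trivial for $k=0$ and is a contradiction for $k=m+1$.

Let $k\ge1$. The record $g$ has $2^{8H}$ sub-records that are probes of stage $k$. Let $\bar t_j$ and $\bar p$ be the averages of $t_j$ and $\hat p$ over them. Unrolling the scores gives
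\[
r_j(g)=2^{4H}(\bar t_j-c),\qquad \E[r_*(g)\mid\mathcal O]=2^{4H}(\bar p-c),
\]
where $c$ depends only on $g$, and $c\ge12-4\sum_{i\ge1}2^{-i/2}>2$.

Each of these probes $q$ satisfies $\mathcal S^+(g)\subseteq\mathcal S(q)\subseteq\mathcal S^+(q')$, where $q'$ is an immediate sub-record of $q$. By induction $|\mathcal S(q)|\le m-k+1$. So if $|\mathcal S^+(g)|>m-k$, all the sets $\mathcal S(q)$ equal $\mathcal S:=\mathcal S^+(g)$. Put $\nu=\Xi2^{-4H}$. Averaging \eqref{eq:post} then gives
\[
(|\mathcal S|+\sigma^2)(c-2\nu)\le(|\mathcal S|+\sigma^2)\,\bar p=\sum_{j\in\mathcal S}\bar t_j\le|\mathcal S|(c+\nu).
\]
Hence $\sigma^2(c-2\nu)\le3m\nu=O(2^{-H})$. This is false for large $H$, because $\sigma^2=\eta^2/(64H^2)$.
\end{proof}

\subsection{The losses}
Number the nodes of a complete binary tree of height $H$ by $1,\dots,N$ in post-order, so that $N$ is the root. Identify node $\ell$ with level $\ell$. If it has height $t$, put $s_\ell=2^t$. Also put $s_0=1$. Note that $s_{\ell-1}\ge s_\ell/2$.

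The variable $x$ has a block $x_I$ for each gate of levels $1,\dots,N$, with one coordinate for each record of $I$. We use the Euclidean norm $\|x\|^2=\sum_\ell\avg_I\|x_I\|^2$. Put $y_I=x_I/s_\ell$, and $y_I=1$ at level $0$.

Let $\sat(z)=\vartheta(\|z\|)z/\|z\|$. Here $\vartheta$ is $C^\infty$ and nondecreasing, $\vartheta(t)\le\min\{t,1\}$, $\vartheta(t)=t$ for $t\le3/4$, and $\vartheta(t)=1$ for $t\ge2$. The first two derivatives of $\sat$ are $O(1)$ in every dimension, and
\begin{equation}\label{eq:sat}
\|\sat(z)-\sat(z')\|\le O(1)\,\|z-z'\|/\max\{1,\|z\|\}.
\end{equation}
Fix a $C^\infty$ nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $h=(I,a,b,h',h'',e)$, define
\[
z_{j,I}(h)=W_j(h)y_I(h),\qquad\hat z_{j,I}=\sat(z_{j,I}),\qquad Y_{j,I}(h)=\frac{\hat z_{j,I_a}(h')\,\hat z_{j,I_b}(h'')}{\sqrt{3D}},
\]
with $z_{j,I}=1$ at level $0$. Then $\|Y_{j,I}\|\le1$. The \emph{progress} and the \emph{link} of level $\ell$ are
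\[
P_{j,\ell}=\avg_I\chi(4\|z_{j,I}\|-1),\qquad\Gamma_{j,\ell}=\avg_I\tfrac12\bigl(1+\langle\hat z_{j,I},Y_{j,I}\rangle\bigr).
\]
Both lie in $[0,1]$, and $P_{j,0}=1$.

To obtain a small Lipschitz constant, we combine the levels by a soft binary search for an unfinished level. Drop the index $j$. Put $\theta_\ell=\frac\pi2\chi(100P_\ell-98)$ and $E_t=(t+1)2^t$. For a leaf, let $G^\ell=\Gamma_\ell$. For a node $\ell$ of height $t\ge1$ with left child $a$ and right child $b=\ell-1$, let
\begin{equation}\label{eq:rec}
G^\ell=E_{t-1}(1-\cos\theta_a)+G^a\cos\theta_a+\sin\theta_a\bigl[E_{t-1}(1-\cos\theta_b)+G^b\cos\theta_b+2^t\,\Gamma_\ell\sin\theta_b\bigr].
\end{equation}
Let $G_j$ be $G^N$ computed with index $j$. Write $x_+$ and $x_-$ for the positive and negative parts of $x$, and set
\[
R(x)=\frac{\|x\|^2}{2N^2}+\frac{H^3}2\|x_-\|^2 .
\]

\begin{claim}[Properties of $G_j$]\label{c:G}
The function $G_j$ takes values in $[0,E_H]$, is $O(H^2)$-Lipschitz, and is $O(1)$-smooth. Viewed as a function of the numbers $P_\ell$ and $\Gamma_\ell$, it is nondecreasing in each $P_\ell$, and $\partial G_j/\partial\Gamma_\ell=s_\ell\alpha_\ell(P)$. Here $\alpha_\ell\ge0$ and $\sum_\ell\alpha_\ell^2=1$. If $\alpha_\ell(P)>0$, then $P_{\ell-1}>0.98$, and either $\ell=N$ or $P_\ell<0.99$.
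\end{claim}
\begin{proof}
The range follows by induction from $E_t=2E_{t-1}+2^t$. Since $0\le G^a,G^b\le E_{t-1}$, the expression \eqref{eq:rec} is nondecreasing in $\theta_a$ and $\theta_b$.

The coefficients of $G^a$, $G^b$ and $2^t\Gamma_\ell$ are $\cos\theta_a$, $\sin\theta_a\cos\theta_b$ and $\sin\theta_a\sin\theta_b$. They are nonnegative and their squares sum to one. This gives monotonicity in $P$ and $\sum_\ell\alpha_\ell^2=1$. For $\ell<N$, the product $\alpha_\ell$ contains the factor $\cos\theta_\ell$. For $\ell>1$ it contains $\sin\theta_{\ell-1}$. Indeed, $\ell-1$ is the right child of $\ell$ if $\ell$ is internal. If $\ell$ is a leaf, then $\ell-1$ is the left child of the lowest ancestor that has $\ell$ in its right subtree.

For regularity, let dots denote derivatives along a direction $d$. Let $\delta_\ell$ be the norm of the part of $d$ at levels $\ell-1$ and $\ell$. Let $|d|_\ell^2$ be the sum of $\delta_i^2$ over the subtree of $\ell$. Then $|d|_a^2+|d|_b^2\le|d|_\ell^2$ and $|d|_N^2\le2\|d\|^2$. Each input of a uniform gate is uniform, and $W_j\le1$. So the first derivatives of $\theta_\ell$ and $\Gamma_\ell$ are $O(\delta_\ell/s_\ell)$, and their second derivatives are $O(\delta_\ell^2/s_\ell^2)$. By \eqref{eq:rec},
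\[
|\dot G^\ell|\le|\dot G^a|\cos\theta_a+|\dot G^b|\sin\theta_a+O(t)|d|_\ell .
\]
Cauchy--Schwarz and induction give $|\dot G^\ell|\le O((t+1)^2)|d|_\ell$. Differentiating again,
\[
|\ddot G^\ell|\le|\ddot G^a|+|\ddot G^b|+O(t^22^{-t})|d|_\ell^2 .
\]
Since $\sum_tt^22^{-t}<\infty$, induction gives $|\ddot G^\ell|\le O(1)|d|_\ell^2$.
\end{proof}

\subsection{A common direction of progress}
Let $x$ be as in the lemma. It is a function of $\mathcal O$ and independent randomness. We show that, for an absolute $\gamma>0$, with probability $1-o(1)$,
\begin{equation}\label{eq:goal}
\Bigl\|\nabla R(x)-\frac1\kappa\sum_j\nabla G_j(x)\Bigr\|>\gamma .
\end{equation}
We have $\|\nabla R(x)\|\ge\max\{\|x\|/N^2,H^3\|x_-\|\}$, while $\|\nabla G_j\|=O(H^2)$. So we may assume that $\|x\|\le N^3$ and $\|x_-\|\le H^{-1/2}$. Then $\nabla G_j(x)$ is within $O(H^{-1/2})$ of $\nabla G_j(x_+)$. Below, $y,z,Y,P,\Gamma$ are evaluated at $x_+$, so they are all nonnegative.

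\emph{Step 1: the root is unfinished.} Since $\chi(4t-1)\le16t^2$, Claim~\ref{c:finger} gives
\[
\E[P_{*,N}\mid\mathcal O,x]\le32N^6\exp(-32H)+o(1).
\]
The $p(q)$ are conditionally independent, so the averaging fact gives $P_{*,N}\le1/2$ with probability $1-o(1)$. Condition on $p$ and $x$ for which this and Claim~\ref{c:cont} hold. For $j>m$ the array $\xi_j$ keeps its original law. Expectations below are over this array.

\emph{Step 2: unseen samples agree.} Let $j>m$ and let $I$ be proper. Claim~\ref{c:agree} and \eqref{eq:sat} give
\begin{equation}\label{eq:agree}
\E\|z_{j,I}-z_{*,I}\|\le O(\eta)\|z_{*,I}\|,\qquad\E\|\hat z_{j,I}-\hat z_{*,I}\|\le O(\eta).
\end{equation}
Put $\bar P_\ell=\E P_{j,\ell}$, which is the same for all $j>m$. Replacing $z$ by $\hat z$ does not change $P$. Therefore $|\bar P_\ell-P_{*,\ell}|\le O(\eta)+o(1)\le0.001$. Write $\alpha_\ell=\alpha_\ell(\bar P)$ and $\alpha_0=0$. By Claim~\ref{c:G} and Step~1, $\alpha_\ell>0$ implies $P_{*,\ell-1}>0.979$ and $P_{*,\ell}<0.991$.

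\emph{Step 3: the direction.} Call a gate $I$ at a level $\ell\ge1$ \emph{active} if
\begin{itemize}
\item $I$ is proper and $\|z_{*,I}\|<1/2$;
\item at least two inputs have $\|z_{*,I_a}\|>1/4$;
\item all three inputs have $\|y_{I_a}\|\le100N^3$.
\end{itemize}
The inputs of a uniform gate are independent. So if $\alpha_\ell>0$, the fraction of active gates at level $\ell$ is at least
\[
0.009-3(0.021)^2-3\cdot10^{-4}-o(1)\ge1/200 .
\]
At an input of an active gate, the part of $\hat z_*$ on records with $V_*>1$ has norm at most $100N^3\exp(-\beta)\le1/8$. Hence, at two inputs, the part on records with $V_*\le1$ has norm at least $1/8$. Let $Y_I^0$ be $Y_{*,I}$ with all coordinates having $V_*>0$ set to zero. Claim~\ref{c:cont} gives $\|Y_I^0\|^2\ge c_1:=c_0/(3\cdot8^4)$.

Set $d_I=\alpha_\ell Y_I^0$ for active $I$, and $d_I=0$ otherwise. Then $d\ge0$, $\|d_I\|\le\alpha_\ell$, and $\|d\|\le1$.

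\emph{Step 4: the derivative along $d$.} Wherever $d_I\ne0$, the map $\sat$ is the identity near $z_{*,I}$, and $W_*=1$ on the support of $d_I$. So $\hat z_{*,I}$ has derivative $d_I/s_\ell\ge0$. Consequently $\dot Y_{*,I}\ge0$, and
\[
s_\ell\dot\Gamma_{*,\ell}\ge\tfrac12\avg_I\langle d_I,Y_{*,I}\rangle\ge c_1\alpha_\ell/400 .
\]
For $j>m$, the derivative of $\hat z_{j,I}$ is $\sat'(z_{j,I})W_jd_I/s_\ell$. Its norm is $O(\alpha_\ell/s_\ell)$. By Claim~\ref{c:agree} and \eqref{eq:agree}, its expected distance from $d_I/s_\ell$ is $O(\eta\alpha_\ell/s_\ell)$.

The derivative of $\langle\hat z_{j,I},Y_{j,I}\rangle$ is a sum of $O(1)$ trilinear forms of norm at most one. Each is applied to one such derivative and two vectors $\hat z$. Using \eqref{eq:agree} again, together with $s_\ell\le2s_{\ell-1}$, we get
\[
\E[s_\ell\dot\Gamma_{j,\ell}]\ge c_1\alpha_\ell/400-O(\eta)(\alpha_\ell+\alpha_{\ell-1})-o(1).
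\]
By the averaging fact, with probability $1-o(1)$ all $P_{j,\ell}$ and $\dot\Gamma_{j,\ell}$ with $j>m$ are within $o(1)$ of their means. Also $\dot P_{j,\ell}\ge0$, because $x_+$ and $d$ are nonnegative. Claim~\ref{c:G} now gives, for all $j>m$,
\[
\langle\nabla G_j(x_+),d\rangle\ge\sum_\ell\alpha_\ell(P_j)\,s_\ell\dot\Gamma_{j,\ell}\ge c_1/400-O(\eta)-o(1)\ge2\gamma,
\]
where $\gamma=c_1/1600$ and $\eta$ is small enough.

\emph{Step 5: the remaining terms.} The first $m$ samples contribute $O(H^2)m/\kappa=O(1/H)$ to the average. Moreover, $\langle y_I,d_I\rangle=\langle z_{*,I},d_I\rangle\le\alpha_\ell/2$ and $\sum_\ell s_\ell^2\le N^2$. Hence $\langle\nabla R(x),d\rangle\le\langle x_+,d\rangle/N^2\le1/N$. Therefore
\[
\Bigl\langle\frac1\kappa\sum_j\nabla G_j(x)-\nabla R(x),\,d\Bigr\rangle\ge2\gamma-O(H^{-1/2})>\gamma,
\]
which proves \eqref{eq:goal}.

Finally, replace each $\Phi\in\{R,G_1,\dots,G_\kappa\}$ by $x\mapsto(3\lambda/\gamma)\Phi(x/\lambda)$, where $\lambda$ is a large constant times $H^3$. All these functions become $\frac1{200}$-smooth, and the threshold in \eqref{eq:goal} becomes $3$. The $G_j$ remain $O(H^2)$-Lipschitz and are bounded by $O(H^3E_H)=O(H^2\kappa)$. Take $D$ so large that the failure probability is at most $\zeta$.\qed

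\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
\subsection{Locks}
Let $\mathsf g_1,\dots,\mathsf g_K$ be independent uniform unit vectors in $\mathbb R^D$, with $D$ large. Put
\[
\rho(w)=\sqrt{1+\|w\|^2},\qquad\phi_k(w)=2\langle\mathsf g_k,w\rangle-\rho(w).
\]
Each $\phi_k$ is $3$-Lipschitz and $1$-smooth. By Chebyshev's inequality,
\begin{equation}\label{eq:guess}
\Pr[\phi_k(w)\ge0]\le4/D\quad\text{if $w$ is independent of $\mathsf g_k$.}
\end{equation}
We also need the following implication, for every number $a\ge0$:
\begin{equation}\label{eq:lock}
\|\tfrac12\nabla\rho(w)-a\nabla\phi_k(w)\|<\tfrac18\quad\Longrightarrow\quad a<1\ \text{ and }\ \phi_k(w)>-2 .
\end{equation}
To prove it, write the vector on the left as $(a+\frac12)w/\rho(w)-2a\mathsf g_k$. If $a\ge1$, its norm is at least $\frac12$. If $\phi_k(w)\le-2$, then $\|w\|\ge\frac13$ and $2\langle\mathsf g_k,w\rangle\le\|w\|$. So $w$ makes an angle of at least $60^\circ$ with $\mathsf g_k$, and the norm is at least $\frac12\cdot\frac1{\sqrt{10}}\cdot\frac{\sqrt3}2>\frac18$.

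Fix a nondecreasing $C^\infty$ function $\psi:\mathbb R\to[0,5]$ with bounded derivatives and $\psi'\ge1$ on $[-2,1]$.

\subsection{The instance}
Take $K$ independent copies $(G_{k,j})_{j\le\kappa}$ from Lemma~\ref{lem:wear}, with failure probability $\zeta'$. Put $\Phi_k=R-\frac1\kappa\sum_jG_{k,j}$ and $Z_k=\{x:\|\nabla\Phi_k(x)\|\le2\}$. Since $\Phi_k$ is $\frac1{100}$-smooth, a point with $\|\nabla\Phi_k\|>3$ is at distance more than $100$ from $Z_k$.

We use the Lasry--Lions theorem~\cite{lasry}: a bounded $1$-Lipschitz function on a Hilbert space is within uniform distance $1$ of a $1$-Lipschitz, $O(1)$-smooth function. Apply it to $\min\{\mathrm{dist}(\cdot,Z_k),100\}$. Then compose with a smooth cutoff that equals $1$ below $1$, equals $0$ above $98$, and has slope at most $\frac1{10}$ in absolute value. This gives a $\frac1{10}$-Lipschitz, $O(1)$-smooth function $\iota_k$ with values in $[0,1]$. It equals $1$ on $Z_k$ and vanishes near every point with $\|\nabla\Phi_k\|>3$.

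Let $S$ be a large constant times $H^2\kappa$, so that $3\|\chi'\|_\infty G_{k,j}\le S/100$ everywhere. Let $\Psi:\mathbb R\to[0,4S]$ be $C^\infty$ and nondecreasing, with $\Psi=0$ on $(-\infty,0]$, $\Psi'\ge1$ on $[1,3S]$, and $\Psi',\Psi''=O(1)$.

The client variable is $u=(u_k)_{k\le K}$ and the server variable is $v=(x_k,w_k)_{k\le K}$, where $u_k,w_k\in\mathbb R^D$. Set $a_j(u)=u$ and
\begin{align*}
f_j(u,v)=\sum_{k=1}^K\Bigl[&R(x_k)+\tfrac12\rho(w_k)+\frac{\|u_k-w_k\|^2}{2S}-\chi\bigl(\phi_{k-1}(u_{k-1}/S)\bigr)G_{k,j}(x_k)\\
&-\iota_k(x_k)\psi(\phi_k(w_k))-\Psi(\phi_k(w_k))\Bigr],
\end{align*}
where the factor $\chi(\cdot)$ is read as $1$ for $k=1$. We call the term containing $G_{k,j}$ the $k$th \emph{data term}, and the last two terms the $k$th \emph{reward terms}.

Each summand is $O(1)$-smooth, and each block of variables occurs in at most two summands. So $L=O(1)$. As a function of $u$, the gradient of each summand is $O(H^2/S)$-Lipschitz, so $\Lambda=O(1/\kappa)$. Each summand is at most $\frac12$ at the origin and at least $-O(S)$ everywhere, so $\Delta=O(KH^2\kappa)$.

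\subsection{Stationary points open every lock}
Suppose that $\|\nabla F(u,v)\|\le0.01$. The $u_k$-component of the gradient gives $\|u_k-w_k\|\le0.02S$ for every $k$.

Assume inductively that the factor $\chi$ in the $k$th data term equals $1$. The $x_k$-component gives $\|\nabla\Phi_k(x_k)\|\le0.01+0.5$, so $\iota_k(x_k)=1$. The $w_k$-component then gives the hypothesis of \eqref{eq:lock}, with $a=(\psi'+\Psi')(\phi_k(w_k))$. Since $\psi'+\Psi'\ge1$ on $[-2,3S]$, we obtain $\phi_k(w_k)>3S$. Therefore
\[
\phi_k(u_k/S)\ge\frac{\phi_k(w_k)-3\|u_k-w_k\|}S-1>1,
\]
and the induction continues. In particular, $\phi_K(w_K)>0$.

\subsection{The last lock stays closed}
Assign the $i$th upload to \emph{phase} $\lceil i/m\rceil$, each evaluation to the phase of the latest upload, and the output to phase $K$. Define an \emph{ideal run} as follows. When an entry uploaded in phase $k'$ is evaluated in phase $k\ge k'$, answer after deleting the data terms of index greater than $k'$ and the reward terms of index at least $k$.

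Fix $l\le K$. In phases $1,\dots,l$ of the ideal run, no answer depends on $\mathsf g_l$. The $l$th copy is accessed only through the functions $G_{l,j}$ of the at most $m$ samples uploaded in phase $l$. These functions are conditionally i.i.d., so relabeling them in order of first use preserves their joint law. It also preserves $\Phi_l$. Thus Lemma~\ref{lem:wear} applies to the block $x_l$ of every point chosen in these phases.

By \eqref{eq:guess} and a union bound, the following hold for all $l$, except with probability $K(Q+1+Km)(\zeta'+4/D)$:
\begin{itemize}
\item every upload in phases $1,\dots,l$ has $\phi_l(u_l/S)<0$;
\item every evaluation point or output in these phases has $\phi_l(w_l)<0$ and $\|\nabla\Phi_l(x_l)\|>3$.
\end{itemize}
On this event every deleted term vanishes near the point at which it was deleted. By induction over the operations, the real run coincides with the ideal run. Its output has $\phi_K(w_K)<0$ and so is not $\frac1{100}$-stationary. Choose $\zeta'$ small and $D$ large.\qed

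\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}
It suffices to take $M=\infty$.

\emph{The term $n$.} Let $f_j=\frac L2v^2+2n\eps b\,v\,\mathbf 1[j=j_0]$ for $v\in\mathbb R$, where $j_0\in[n]$ and $b\in\{\pm1\}$ are uniform. The gap is $2\eps^2/L\le\Delta$, and the two signs have disjoint sets of $\eps$-stationary points. A protocol with at most $n/4$ uploads finds $j_0$ with probability at most $1/4$, and otherwise learns nothing about $b$. It succeeds with probability at most $5/8<2/3$. Hence $U_\infty>n/4$. This also settles the case $\Lambda=0$.

\emph{Choice of $H$.} Put $n_0=\min\{n,L/\Lambda\}$, so that $U^*=\sqrt{nn_0}\,\Lambda\Delta/\eps^2$. At the cost of a constant factor we may assume $n_0\ge\kappa_0:=H_0^22^{H_0}$. Indeed, replacing $\Lambda$ by $\Lambda/\kappa_0$ only shrinks the class. Also, a protocol for $n$ samples handles $\kappa_0n$ samples with $\kappa_0$ times as many uploads, by averaging them in groups; Jensen's inequality preserves both assumptions. Now take the largest $H$ with $\kappa=H^22^H\le n_0$. Then $\kappa=\Theta(n_0)$.

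\emph{Direct sum.} Fix a protocol and its evaluation bound $Q$. Take $C=\lfloor n/\kappa\rfloor$ independent instances $F^{(1)},\dots,F^{(C)}$ from Lemma~\ref{lem:chain}, with $\zeta=1/(2C)$, on disjoint variables and disjoint groups of samples. Give the remaining samples zero loss, and multiply all losses by $\sqrt{n/\kappa}$. The objective is $\sqrt{\kappa/n}\sum_cF^{(c)}$. Its mean-square constants are $O(1)$ in $v$ and $O(1/\kappa)$ in $u$, and its gap is $O(KH^2\sqrt{n\kappa})$.

Suppose that the protocol makes at most $CKm/2$ uploads. Apply Lemma~\ref{lem:chain} to one group, simulating the others and stopping before this group exceeds $Km$ uploads. The probability that the group receives at most $Km$ uploads and ends at a $\frac1{100}$-stationary point is at most $\zeta$. So with probability at least $1/2$, this happens for no group. At least $C/2$ groups receive at most $Km$ uploads, and the output then has gradient norm greater than
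\[
\sqrt{\kappa/n}\cdot\sqrt{C/2}\,/100\ge1/200 .
\]
Thus accuracy $1/200$ requires more than $CKm/2=\Omega(nK/H^3)$ uploads.

\emph{Scaling.} Replace each $f_j(\omega)$ by $(\eps_1^2/\lambda)f_j(\lambda\omega/\eps_1)$. Here $\eps_1=200\eps$, and $\lambda$ is a small constant times $\kappa\Lambda$. Since $\kappa\Lambda\le L$, the two mean-square constants become at most $L$ and $\Lambda$. Accuracy $1/200$ becomes $\eps$. The gap is at most $\Delta$ for $K=\lfloor K_0\rfloor$, where
\[
K_0=\Theta\Bigl(\frac{\sqrt{\kappa/n}\;\Lambda\Delta}{H^2\eps^2}\Bigr).
\]
If $K_0\ge1$, we obtain $U_\infty=\Omega(nK_0/H^3)=\Omega(U^*/H^5)$. If $K_0<1$, the same bound follows from $U_\infty>n/4$. Finally, $H=O(\log n_0)$.\qed

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}
\emph{Upper bound.} If the sample gradients are $L'$-Lipschitz in mean square, SPIDER~\cite{spider} attains $\E\|\nabla F\|\le\eps/3$ with $O(n+\sqrt nL'\Delta/\eps^2)$ sample gradients. Take $L'=2L$ and upload once per gradient. This needs a single cache entry.

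\emph{Lower bound.} Take the locks and $\psi$ from Appendix~\ref{app:chain}, and independent uniform indices $j_1,\dots,j_K\in[n]$. Let the activations be constant, and set
\[
f_j(w_1,\dots,w_K)=\sum_{k=1}^K\Bigl[\tfrac12\rho(w_k)-n\,\mathbf 1[j=j_k]\,\chi(\phi_{k-1}(w_{k-1}))\,\psi(\phi_k(w_k))\Bigr],
\]
where $\chi(\cdot)$ is read as $1$ for $k=1$. The drift is zero and the gap is at most $5K$. Each product term is $O(n)$-smooth and belongs to one sample, and each block occurs in at most two product terms. So the mean-square smoothness is $O(\sqrt n)$.

The $w_k$-component of $\nabla F$ has the form in \eqref{eq:lock}, with $a\ge\chi(\phi_{k-1})\psi'(\phi_k)$. By induction, every $\frac1{10}$-stationary point has $\phi_k(w_k)>1$ for all $k$.

Let phase $k$ end with the first evaluation of sample $j_k$ after phase $k-1$. In the ideal run, evaluations in phase $k$ omit the product terms of index greater than $k$. No answer before the last one of phase $k$ depends on $\mathsf g_k$. By \eqref{eq:guess}, except with probability $4K(Q+1)/D$, the real run equals the ideal run and can succeed only by completing all $K$ phases.

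At the start of phase $k$ in the ideal run, $j_k$ is uniform and independent of the past. Until it evaluates $j_k$, the protocol behaves as it would if the $k$th product term were absent. With at most $n/4$ new uploads, it can evaluate at most $M+n/4\le3n/4$ distinct samples. So the phase ends within $n/4$ uploads with conditional probability at most $3/4$.

Completing all phases with at most $nK/32$ uploads requires at least $7K/8$ such short phases. By the Azuma--Hoeffding inequality, this has probability at most $\exp(-K/32)$, which is below $1/2$ for $K\ge32$. For large $D$ the protocol therefore needs more than $nK/32$ uploads.

Rescaling as in Appendix~\ref{app:lower} allows any integer $K$ up to $\Theta(L\Delta/(\sqrt n\,\eps^2))$. If this limit is below $32$, the bound $U_M>n/4$ already suffices.\qed

\end{document}
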